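\documentclass[a4paper,british]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\h}{\mathfrak h}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}
\title{Central limit theorems for power variations of the KPZ fixed point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The KPZ fixed point is the large-scale limit of the logarithm of the solution to the multiplicative stochastic heat equation. We observe it at $n$ times with step $\Delta_n$ and at $m$ sites. For power variations of every order $p>0$, corrected by a multiple of the mean increment, we prove a central limit theorem with rate $\sqrt{mn}$. We assume moment bounds on the initial condition that cover flat and Brownian data, that $m\le n^\gamma$ for some $\gamma<1$, and that the distances between sites are large compared with $\Delta_n^{2/3}$. The correction is negligible if $m=o(n^{1/3})$. For the quadratic variation on a regular grid in the unit square it dominates beyond this threshold, and the uncorrected statistic then converges only at rate $n^{2/3}$.
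\end{abstract}

\section{Introduction and main result}

Power variations of time increments are a basic tool for calibrating stochastic partial differential equations from discrete data. For the stochastic heat equation, central limit theorems were obtained by Cialenco and Huang \cite{CH} with Gaussian methods, by Chong \cite{Ch1} with a martingale approximation, and by Bibinger and Trabs \cite{BT1} with a mixing-type inequality. In \cite{BT2}, the latter authors treat general powers on the real line. They show that averaging $n$ increments at each of $m$ well separated sites gives the rate $\sqrt{mn}$, and they expect mixing arguments to yield such theorems in much greater generality. Other sampling regimes are covered in \cite{HT}, and multiplicative coloured noise in \cite{Ch2}. In all of these works an increment is, to first order, conditionally Gaussian.

The heat equation itself leads to a model without this property. If its noise is proportional to the solution, then the logarithm of the solution solves the KPZ equation. Over short times this behaves like the linear equation \cite{Das}. On large scales it converges \cite{Wu} to the \emph{KPZ fixed point} of Matetski, Quastel and Remenik \cite{MQR}, the conjectured universal limit of one-dimensional random growth. The fixed point is scale invariant, so its time increments remain non-Gaussian at every sampling frequency. Das, Ghosal and Lin \cite{DGL} prove laws of the iterated logarithm for these increments. Dauvergne, Sarkar and Vir\'ag \cite{DSV} prove laws of large numbers for variations along geodesics. Gaussian limits are known for spatial averages that are linear in the heights \cite{CP,Gen}. We are not aware of a central limit theorem for temporal power variations of the fixed point, even at one site and in the stationary case.

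This paper proves such a theorem in the double asymptotic regime of \cite{BT2}. Let $\cL$ be the directed landscape of Dauvergne, Ortmann and Vir\'ag \cite{DOV}. By \cite{NQR}, the KPZ fixed point with initial condition $\xi$ can be written as
\begin{equation}\label{eq:fp}
\h_t(x)=\max_{y\in\R}\big(\xi(y)+\cL(y,0;x,t)\big),\qquad t>0,\qquad \h_0=\xi .
\end{equation}
We assume that $\xi$ is continuous and independent of $\cL$, and that there are constants $A_q$ with
\begin{equation}\label{eq:H}
\|\xi(x)-\xi(y)\|_q\le A_q|x-y|^{1/2}\qquad\text{for all }x,y\in\R,\ q\ge1,
\end{equation}
where $\|\cdot\|_q$ is the norm of $L^q(\P)$. Examples are $\xi=0$ and $\xi=B$. Here and below, $B$ is a two-sided Brownian motion with variance $2$ and $B(0)=0$. We observe $\h$ at times $i\Delta_n$, $0\le i\le n$, and at sites $x_1<\dots<x_m$ with minimal distance $\delta_m$, where $\delta_1:=\infty$. With $\Delta_i\h(x):=\h_{i\Delta_n}(x)-\h_{(i-1)\Delta_n}(x)$, the averaged \emph{power variation} and the mean increment are
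\[
\bar V^p_{n,m}:=\frac1{mn}\sum_{i=1}^n\sum_{k=1}^m\bigg|\frac{\Delta_i\h(x_k)}{\Delta_n^{1/3}}\bigg|^p,\qquad
\bar Y_{n,m}:=\frac1{mn}\sum_{i=1}^n\sum_{k=1}^m\frac{\Delta_i\h(x_k)}{\Delta_n^{1/3}} .
\]
Let $Y^\rho:=\max_y(B(y)+\rho y+\cL(y,0;0,1))$ be the increment in the stationary state with slope $\rho$. The variable $Y^0$ has the Baik--Rains distribution \cite{BR}. We set
\[
\mu_p:=\E|Y^0|^p,\qquad c_p:=2\,\frac{d^2}{d\rho^2}\E|Y^\rho|^p\Big|_{\rho=0}.
\]
The derivative exists, as shown in Section~\ref{sec:prop}.

\begin{theorem}\label{thm:clt}
Let $p>0$ and let $\xi$ satisfy \eqref{eq:H}. Assume that $m\le n^\gamma$ for some $\gamma<1$ and that $\Delta_n^{2/3}/\delta_m\to0$ as $n\to\infty$. Then
\[
\sqrt{mn}\,\big(\bar V^p_{n,m}-\mu_p-c_p\bar Y_{n,m}\big)\overset d\longrightarrow\mathcal N(0,v_p).
\]
The variance is $v_p=\lim_{n}n^{-1}\Var\big(\sum_{i=1}^n|\h_i(0)-\h_{i-1}(0)|^p\big)$, computed for $\xi=B$, and $0<v_p<\infty$.
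\end{theorem}

The time horizon $n\Delta_n$ may be fixed, grow or shrink. The condition on $\delta_m$ is the counterpart of $\Delta_n/\delta_m^2\to0$ in \cite{BT2}. Remark~\ref{rem:wedge} extends the theorem to rougher initial data, such as the narrow wedge, on bounded observation windows away from time zero.

The term $c_p\bar Y_{n,m}$ has no counterpart in \cite{BT2}. It telescopes in time and is of order $n^{-2/3}$. On a bounded window it does not average out in space, which causes a transition at $m\asymp n^{1/3}$.

\begin{corollary}\label{cor:trans}
Let $p>0$, let $\xi$ satisfy \eqref{eq:H}, and let $\Delta_n=1/n$ and $x_k=k/m$. Put $I:=\int_0^1(\h_1(x)-\xi(x))\,dx$.
\begin{enumerate}
\item[(i)] If $m/n^{1/3}\to0$, then $\sqrt{mn}(\bar V^p_{n,m}-\mu_p)\overset d\to\mathcal N(0,v_p)$.
\item[(ii)] If $m/n^{1/3}\to a\in(0,\infty)$ and $\xi$ has stationary increments, then $\sqrt{mn}(\bar V^p_{n,m}-\mu_p)\overset d\to\sqrt{v_p}\,Z+\sqrt a\,c_pI$, with $Z\sim\mathcal N(0,1)$ independent of $I$.
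\item[(iii)] If $m/n^{1/3}\to\infty$, then $n^{2/3}(\bar V^p_{n,m}-\mu_p)\to c_pI$ in probability.
\end{enumerate}
Moreover, $\P(I\ne0)>0$ and $c_2>0$.
\end{corollary}

Theorem~\ref{thm:clt} yields confidence statements for an unknown amplitude. Suppose that we observe $\alpha\h$ with $\alpha>0$, and compute both statistics from these data. By a Taylor expansion, the estimator $\hat\alpha:=(\bar V^p_{n,m}/\mu_p)^{1/p}-c_p\bar Y_{n,m}/(p\mu_p)$ satisfies $\sqrt{mn}(\hat\alpha/\alpha-1)\overset d\to\mathcal N(0,v_p/(p\mu_p)^2)$ under the assumptions of the theorem. We do not evaluate $v_p$, and we prove $c_p\ne0$ only for $p=2$. The KPZ equation at a finite scale is not treated.

The main difficulty is to quantify how fast an increment forgets the past. The spatial profile is known to be locally Brownian and to converge to equilibrium \cite{CoH,Pi1,SV,TS}. At time $t$, however, it has a random slope of order $t^{-1/3}$, and an error of this size is too large for a central limit theorem. We show that, for local statistics, the error is $t^{-1+o(1)}$ once the linear and quadratic effects of the slope are removed. This is in the spirit of the second-order Boltzmann--Gibbs principle of Gon\c calves and Jara \cite{GJ}, whose proof for particle systems uses Dirichlet form estimates. We start instead from the representation of the profile by last passage across non-intersecting lines \cite{DOV,SV}, and compare it with a system of three Brownian lines on every dyadic scale.

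\section{High-frequency asymptotic analysis of power variations}

The landscape and condition \eqref{eq:H} are invariant under rescaling height, space and time by $r$, $r^2$ and $r^3$. We may therefore assume $\Delta_n=1$, so that $\delta_m\to\infty$ in Theorem~\ref{thm:clt}. The rescaled initial condition depends on $n$, but all bounds below depend on $\xi$ only through $(A_q)$. Constants may also depend on $p$. Set
\[
g(y):=|y|^p-\mu_p-c_py,\qquad Y_i(x):=\h_i(x)-\h_{i-1}(x),\qquad \eta_i(x):=g(Y_i(x)).
\]
Let $\F_j$ be generated by $\xi$ and the landscape between times $0$ and $j$, and let $Q_j:=\E[\,\cdot\,|\F_j]-\E[\,\cdot\,|\F_{j-1}]$. The following proposition is the key estimate. It is proved in Section~\ref{sec:proofs}, together with the lemmas of this section.

\begin{proposition}\label{prop:mix}
For every $\kappa>0$, all integers $1\le t\le i$ and all $x\in\R$,
\[
\big\|\E[\eta_i(x)\,|\,\F_{i-t}]\big\|_2\le C_\kappa\,t^{-1+\kappa}.
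\]
\end{proposition}

We also need some more elementary regularity and locality properties.

\begin{lemma}\label{lem:reg}
The following holds for all $q\ge1$ and $\kappa>0$, uniformly in $x,x'\in\R$ and in the time indices.
\begin{enumerate}
\item[(i)] The profile $\h_t$ satisfies \eqref{eq:H} with constants independent of $t$. We have $\|\h_t(x)-\xi(x)\|_q\le C_qt^{1/3}$ and $\|Y_i(x)\|_q\le C_q$. There is a random integer $\varrho_t(x)$ with $\|\varrho_t(x)\|_q\le C_q$ such that, whenever $|x'-x|\le t^{2/3}$, all maximisers in \eqref{eq:fp} for $\h_t(x')$ lie within $\varrho_t(x)t^{2/3}$ of $x$.
\item[(ii)] Define $\eta_i^t(x)$ like $\eta_i(x)$, using the same landscape but starting from the zero profile at time $i-t$. Then $\sup_{i\ge t}\|\eta_i(x)-\eta_i^t(x)\|_2\le\epsilon_t$ for a sequence $\epsilon_t\to0$.
\item[(iii)] If $l,l'\ge0$ and $|x-x'|\ge(1+l\vee l')^{2/3+\kappa}$, then
\[
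\big\|\E[Q_j\eta_{j+l}(x)\,Q_j\eta_{j+l'}(x')\,|\,\F_{j-1}]\big\|_1\le C_{q,\kappa}|x-x'|^{-q}.
\]
\end{enumerate}
\end{lemma}

These estimates give a martingale approximation in the manner of McLeish \cite{McL}. For signs $a_k\in\{-1,1\}$ and $u\in\mathbb N$, define
\[
S:=\sum_{i=1}^n\sum_{k=1}^ma_k\eta_i(x_k),\qquad D_j^u(x):=\sum_{l=0}^{u-1}Q_j\eta_{j+l}(x),\qquad D_j^u:=\sum_{k=1}^ma_kD_j^u(x_k).
\]

\begin{corollary}\label{cor:mart}
If $\delta_m\ge1$, then for every $\kappa>0$ we have $\|S\|_2\le C\sqrt{mn}+C_\kappa mn^\kappa$ and
\[
\Big\|S-\sum_{j=1}^nD_j^u\Big\|_2\le C\sqrt{mn}\,u^{-1/8}+Cu^2m+C_\kappa mn^\kappa .
\]
\end{corollary}

\begin{proof}
Write $S=\E[S|\F_0]+\sum_{l=0}^{n-1}M_l$ with $M_l:=\sum_{i=l+1}^n\sum_ka_kQ_{i-l}\eta_i(x_k)$. By Proposition~\ref{prop:mix}, the first term has norm at most $C_\kappa mn^\kappa$.

Put $\kappa_0=1/36$. The summands of $M_l$ are orthogonal in $i$. For pairs of sites closer than $(1+l)^{2/3+\kappa_0}$ we use the Cauchy--Schwarz inequality, and for the other pairs Lemma~\ref{lem:reg}(iii). This gives
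\[
\|M_l\|_2^2\le C(1+l)^{2/3+\kappa_0}\sum_{i>l}\sum_k\|Q_{i-l}\eta_i(x_k)\|_2^2+Cmn(1+l)^{-10}.
\]
In particular $\|M_0\|_2^2\le Cmn$. For $1\le t\le i$, orthogonality and Proposition~\ref{prop:mix} yield
\begin{equation}\label{eq:proj}
\sum_{t\le l<i}\|Q_{i-l}\eta_i(x)\|_2^2\le\big\|\E[\eta_i(x)|\F_{i-t}]\big\|_2^2\le Ct^{-2+2\kappa_0}.
\end{equation}
Hence
\[
\sum_{t\le l<2t}\|M_l\|_2\le\Big(t\sum_{t\le l<2t}\|M_l\|_2^2\Big)^{1/2}\le C\sqrt{mn}\,t^{-1/6+3\kappa_0/2}=C\sqrt{mn}\,t^{-1/8}.
\]
Summing over $t=u,2u,4u,\dots$ bounds $\sum_{l\ge u}\|M_l\|_2$. Finally, $\sum_{l<u}M_l$ and $\sum_{j\le n}D_j^u$ differ by at most $u^2$ terms of norm at most $Cm$.
\end{proof}

For $\xi=B$ the sequence $(D_j^u(0))_j$ is stationary, and \eqref{eq:proj} shows that $\sum_l\|Q_1\eta_{1+l}(0)\|_2<\infty$. Thus $D_1^u(0)$ converges in $L^2$ as $u\to\infty$, and $v^u:=\E[D_1^u(0)^2]$ has a finite limit. Corollary~\ref{cor:mart} with $m=1$ identifies this limit with $\lim_n n^{-1}\Var(\sum_{i\le n}\eta_i(0))$. Since $\sum_{i\le n}Y_i(0)=\h_n(0)$ has norm $\mathcal O(n^{1/3})$, the limit is $v_p$.

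\begin{lemma}\label{lem:pos}
We have $v_p>0$ for all $p>0$, and $c_2>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We prove that $S/\sqrt{mn}\overset d\to\mathcal N(0,v_p)$ for arbitrary signs. The theorem is the case $a_k=1$. By Corollary~\ref{cor:mart} with $\kappa<(1-\gamma)/2$, and since $v^u\to v_p$, it suffices to show $\sum_jD_j^u/\sqrt{mn}\overset d\to\mathcal N(0,v^u)$ for fixed $u$. By the martingale central limit theorem \cite[Cor.~3.1]{HH}, this follows from two conditions:
\begin{enumerate}
\item[(A)] $(mn)^{-1}\sum_{j\le n}\E[(D_j^u)^2|\F_{j-1}]\to v^u$ in probability.
\item[(B)] $(mn)^{-q/2}\sum_{j\le n}\E|D_j^u|^q\to0$ for some $q>2$.
\end{enumerate}

(A) By Lemma~\ref{lem:reg}(iii), the products belonging to distinct sites contribute $\mathcal O(\delta_m^{-2})$ in $L^1$. It remains to show, uniformly in $x$ and $\xi$, that
\begin{equation}\label{eq:lln}
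\frac1n\sum_{j=1}^n\E[D_j^u(x)^2|\F_{j-1}]\to v^u\qquad\text{in }L^1 .
\end{equation}
For $j\ge t>u$, define $D_j^{u,t}(x)$ with $\eta^t$ in place of $\eta$. The variables $\E[D_j^{u,t}(x)^2|\F_{j-1}]$ form a stationary $t$-dependent sequence whose law depends on neither $x$ nor $\xi$. Their averages converge in $L^1$ to their mean $v^{u,t}$. By Lemma~\ref{lem:reg}(ii), they differ from the summands in \eqref{eq:lln} by at most $C_u\epsilon_t$ in $L^1$. The case $\xi=B$ shows that $|v^{u,t}-v^u|\le C_u\epsilon_t$. Letting $n\to\infty$ and then $t\to\infty$ proves \eqref{eq:lln}.

(B) Since $\|D_j^u\|_q\le C_{q,u}m$, the sum is $\mathcal O(n(m/n)^{q/2})$. This tends to zero for $q>2/(1-\gamma)$.

Positivity of the variance is Lemma~\ref{lem:pos}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trans}]
We return to the original scale, where $n^{2/3}\bar Y_{n,m}=m^{-1}\sum_k(\h_1(x_k)-\xi(x_k))$. This is bounded in $L^2$ and converges to $I$ if $m\to\infty$. Part (i) follows.

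For (iii), split the sites into residue classes of $k$ modulo $\lceil m/\sqrt n\rceil$. Each class contains $m'\asymp m\wedge\sqrt n$ sites, at distances of at least $n^{-1/2}\ge\Delta_n^{2/3}$. Corollary~\ref{cor:mart}, applied to each class, gives
\[
\|\bar V^p_{n,m}-\mu_p-c_p\bar Y_{n,m}\|_2\le C\big((m\wedge\sqrt n)n\big)^{-1/2}+C_\kappa n^{\kappa-1}=o(n^{-2/3}).
\]

For (ii), let $\zeta_n(y)$ be the statistic of Theorem~\ref{thm:clt} at the sites $x_k+y$, and let $I(y):=\int_y^{1+y}(\h_1-\xi)\,dx$. The law of $(\zeta_n(y),I(y))$ does not depend on $y$. Fix $J$ and put $y_j=j/(Jm)$ for $0\le j<J$. The signed version of the theorem gives $\zeta_n(y_j)-\zeta_n(y_{j'})\overset d\to\mathcal N(0,2v_p)$ for $j\ne j'$. Expanding the square, we obtain for real $\theta$ that
\[
\limsup_n\E\Big|\frac1J\sum_je^{\mathrm i\theta\zeta_n(y_j)}-e^{-\theta^2v_p/2}\Big|^2\le\frac1J .
\]
Since $I(y_j)\to I$, it follows that $\limsup_n|\E[(e^{\mathrm i\theta\zeta_n(0)}-e^{-\theta^2v_p/2})e^{\mathrm i\theta'I}]|\le J^{-1/2}$ for all real $\theta'$. As $J$ is arbitrary, $\zeta_n(0)$ is asymptotically independent of $I$, which proves (ii).

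Finally, $I\ge\int_0^1(\xi(0)-\xi(x)+\cL(0,0;x,1))\,dx$. The right-hand side is unbounded above by the Gibbs property in (F2) below. The claim $c_2>0$ is part of Lemma~\ref{lem:pos}.
\end{proof}

\section{Remaining proofs}\label{sec:proofs}

Write $\cS(y,x):=\cL(y,0;x,1)$ for the Airy sheet and $\cP_1>\cP_2>\dots$ for the parabolic Airy line ensemble.

For continuous functions $f_1,\dots,f_N$, a path from $(a,k)$ to $(x,j)$, where $k\ge j$, is given by jump times $a=t_k\le\dots\le t_{j-1}=x$. It follows line $i$ on $[t_i,t_{i-1}]$, and its length is $\sum_{i=j}^k(f_i(t_{i-1})-f_i(t_i))$. The maximal length is denoted by $f[(a,k)\to(x,j)]$. For tuples of endpoints, the same notation stands for the maximal total length of ordered paths that are disjoint except at their endpoints. The \emph{melon} $\cM$ of $f$, opened at $o$, is defined by
\[
\cM_1(x)+\dots+\cM_k(x)=f[(o,N)^k\to(x,1)^k],\qquad x\ge o .
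\]
Its lines are ordered and vanish at $o$. We use the following published facts.

\begin{enumerate}
\item[(F1)] \cite{DOV} The landscape has independent increments in time, satisfies the composition law $\cL(y,r;x,t)=\max_z(\cL(y,r;z,s)+\cL(z,s;x,t))$, and is invariant in law under shifts and $1{:}2{:}3$ scaling. Both $\cS(y,y+\cdot)$ and $\cS(x+\cdot,x)$ have the law of $\cP_1$. For $y\le y'$, the function $\cS(y',\cdot)-\cS(y,\cdot)$ is nondecreasing. Moreover, $|\cS(y,x)+(x-y)^2|\le\mathfrak C\log^2(2+|x|+|y|)$, where $\mathfrak C$ has all moments.
\item[(F2)] \cite{PS,CoH,DV} The lines $\mathcal A_j(x):=\cP_j(x)+x^2$ are stationary and reflection invariant in law. Their values at a fixed point have all moments and form the determinantal point process with the Airy kernel. They satisfy $\|\mathcal A_j(x)-\mathcal A_j(y)\|_q\le C_{j,q}|x-y|^{1/2}$. The ensemble $\cP$ has the \emph{Gibbs property}: given everything else, its top $k$ lines on an interval are independent Brownian bridges of variance $2$, conditioned to stay ordered and above line $k+1$.
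\item[(F3)] \cite{MQR} If $\xi=B$, then $\h_t-\h_t(0)$ has the law of $B$ for each $t$.
\item[(F4)] \cite[Thms.~1.3, 1.7, 1.8, 2.1, Prop.~4.1]{DOV}, \cite{OY} Last passage values between tuples of points on line $N$ and on line $1$, to the right of $o$, are the same for $f$ and its melon. Now let $f_1,\dots,f_N$ be independent two-sided Brownian motions with variance $2$ and drift $-2N^{1/3}$, and put $a_N=N^{1/3}/2$. Then the melon has the Gibbs property, and locally uniformly in law
\[
f[(y-a_N,N)\to(x,1)]-N^{2/3}\to\cS(y,x),\qquad \cM_j(o+a_N+x)-N^{2/3}\to\cP_j(x).
\]
The deviation of the optimal path between fixed endpoints from the straight line converges uniformly in law to a process whose supremum norm has all moments.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:reg}}

(i) By scaling and translation, take $t=1$, $x=0$ and $\xi(0)=0$. Kolmogorov's criterion on dyadic intervals shows that $\sup_y|\xi(y)|/(1+|y|)$ has moments bounded in terms of $(A_q)$. With (F1), we find a variable $\Xi$ with bounded moments such that
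\[
\xi(y)+\cS(y,x')\le\Xi-y^2/2,\qquad \cS(0,x')\ge-\Xi\qquad\text{for all }y\in\R,\ |x'|\le1 .
\]
This bounds $\varrho=\varrho_1(0)$ and $|\h_1(0)|$. The resulting estimate $\|\h_t(x)-\xi(x)\|_q\le C_qt^{1/3}$ gives \eqref{eq:H} for $\h_t$ at distances of at least $t^{2/3}$.

For $-1\le x'\le x''\le1$, the monotonicity in (F1) yields the comparison
\begin{equation}\label{eq:sand}
\cS(-\varrho,x'')-\cS(-\varrho,x')\le\h_1(x'')-\h_1(x')\le\cS(\varrho,x'')-\cS(\varrho,x'),
\end{equation}
which is a variant of the one in \cite{Pi1}. By (F2), $\|\cS(r,x'')-\cS(r,x')\|_{2q}\le C_q(1+|r|)|x''-x'|^{1/2}$. Summing over the values of $\varrho$ with H\"older's inequality gives \eqref{eq:H} at the remaining distances. The bound on $Y_i$ follows by restarting at time $i-1$.

(ii) By (i), it suffices to compare the increments at time $t$ and site $0$ of two processes $\h,\h'$ whose initial conditions satisfy \eqref{eq:H}. Put $s=t-1$ and $R=s^{1/9}$. With probability tending to one, both processes have $\varrho_s(0)\le R$, and their maximisers in the step from $s$ to $t$ lie in $[-R,R]$. The two increments then differ by at most the oscillation of $\h_s-\h_s'$ on $[-R,R]$. By \eqref{eq:sand}, this is at most the increment over $[-R,R]$ of the nondecreasing function
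\[
\cL(Rs^{2/3},0;\cdot,s)-\cL(-Rs^{2/3},0;\cdot,s).
\]
The mean of that increment is $8R^2s^{-1/3}\to0$. Continuity of $g$ and the moment bounds in (i) give the claim.

(iii) We first note that the restrictions of $\cS$ to $(-\infty,-R]^2$ and to $[R,\infty)^2$ have strong mixing coefficient at most $C_qR^{-q}$; compare \cite{HP}. To see this, cut the environment in (F4) along the straight line from $(-a_N,N)$ to $(0,1)$. The two halves are independent. Suppose that the optimal paths with $y=x=-R$ and with $y=x=R$ stay in their halves. Since optimal paths are ordered, all passage values with $x,y\le-R$, respectively $x,y\ge R$, can then be computed within one half. By (F4), the exceptional probability is at most $C_qR^{-q}$ in the limit. The resulting covariance bound passes to $\cS$ for bounded continuous functionals, and then for bounded measurable ones.

Now let $d=|x-x'|$ and $\mathcal I=[x-d/4,x+d/4]$. Compute $Y_{j+l}(x)$ from $\h_{j-1}$ with the composition law, but restrict the positions at times $j-1$ and $j$ to $\mathcal I$. Apply $g$, truncate the result at $\pm d$, and call it $\tilde\eta$. Since $d/(1+l)^{2/3}$ exceeds a fixed positive power of $d$, part (i) and a union bound over unit intervals give $\|\eta_{j+l}(x)-\tilde\eta\|_2\le C_{q,\kappa}d^{-q}$ for every $q$.

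The variable $\E[\tilde\eta|\F_j]$ is bounded by $d$. It is a function of $\h_{j-1}$ and of the restriction of $\cL(\cdot,j-1;\cdot,j)$ to $\mathcal I^2$. The same construction applies at $x'$. Given $\F_{j-1}$, the mixing bound shows that these two variables have covariance at most $C_qd^{2-q}$. As $q$ is arbitrary, (iii) follows. \qed

\begin{remark}\label{rem:wedge}
Let $\xi\colon\R\to[-\infty,\infty)$ be deterministic and upper semicontinuous, with $\xi\not\equiv-\infty$ and $\xi(y)\le C(1+|y|)$. Theorem~\ref{thm:clt} remains valid for observation times $t_0+i\Delta_n$ with $t_0>0$, provided that $n\Delta_n$ and the sites stay bounded. Indeed, the proof of (i) shows that $\h_{t_0}$ satisfies \eqref{eq:H} on every interval $[-R,R]$. The theorem therefore applies to the process restarted from this restriction, extended by constants. The growth bound in (F1) holds uniformly in time in the form of \cite[Cor.~10.7]{DOV}. It shows that this process agrees with $\h$ on the whole observation window with probability tending to one as $R\to\infty$.
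\end{remark}

\subsection{Proof of Proposition~\ref{prop:mix}}\label{sec:prop}

Call a bounded continuous function $F$ on $C[-\eps,\eps]$ \emph{admissible} if it is invariant under adding constants to its argument and
\begin{equation}\label{eq:adm}
\E\big[F(B)\,(B(\eps)-B(-\eps))^j\big]=0,\qquad j=0,1,2 .
\end{equation}
The next result is proved in Section~\ref{sec:local}.

\begin{proposition}\label{prop:local}
Let $\kappa\in(0,1)$, $\eps\in(0,1/2]$ and $K=\eps^{-\kappa}$. For a deterministic continuous function $\xi$, put $h(x):=\max_{|y|\le K}(\xi(y)+\cS(y,x))$. Then every admissible $F$ with $|F|\le1$ satisfies
\[
|\E F(h)|\le C_\kappa K^{16}\eps^{3/2},
\]
where $C_\kappa$ does not depend on $\xi$, $F$ or $\eps$.
\end{proposition}

We start with the dependence of $Y^\rho$ on the slope. By (F3) and scaling, $\E\h_2(0)$ equals both $2\E Y^0$ and $2^{1/3}\E Y^0$ when $\xi=B$. Hence $\E Y^0=0$. Reflection shows that $Y^\rho$ and $Y^{-\rho}$ have the same law. Completing the square and using the stationarity of $\mathcal A_1$, we obtain
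\begin{equation}\label{eq:shear}
Y^{2w}\overset d=Y^0-B(w)+w^2,\qquad\text{so that}\qquad\E Y^\rho=\rho^2/4 .
\end{equation}

For the moment let $g$ be any continuous function of polynomial growth, and let $g_L$ be its truncation at $\pm L$. For deterministic $\omega$, define
\[
F_L(\omega):=\E\,g_L\Big(\max_{|y|\le L}\big(\omega(y)-\omega(0)+\cS(y,0)\big)\Big),
\]
and define $F_\infty$ in the same way without the two truncations. Lemma~\ref{lem:reg}(i) gives
\begin{equation}\label{eq:trunc}
\|F_L(\omega)-F_\infty(\omega)\|_2\le C_qL^{-q}\qquad\text{for all }q,
\end{equation}
uniformly over $\omega=\h_t$. The proof of that lemma also covers $\omega=B+\rho\,\mathrm{id}$, uniformly in $|\rho|\le1$.

Put $\phi_L(\rho):=\E F_L(B+\rho\,\mathrm{id})$. For $L'\ge L$, the Cameron--Martin formula gives $\phi_L^{(j)}(\rho)=\E[F_L(B+\rho\,\mathrm{id})\Pi_j]$. Here $\Pi_j$ is a multiple of the $j$th Hermite polynomial in the standardised increment of $B$ over $[-L',L']$, with $\|\Pi_j\|_2^2=j!\,(L')^j$. Taking $L'=2L$ and using \eqref{eq:trunc}, we see that $\phi_L-\phi_{2L}$ is $\mathcal O(L^{-q})$ in $C^2[-1,1]$ for every $q$. Therefore $\phi_\infty(\rho):=\E g(Y^\rho)$ is twice continuously differentiable, and $\phi_L\to\phi_\infty$ in $C^2[-1,1]$ at the same speed. In particular, $c_p$ is well defined.

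Now take $g(y)=|y|^p-\mu_p-c_py$. By symmetry, \eqref{eq:shear} and the definition of $c_p$, we have $\phi_\infty(0)=\phi_\infty'(0)=\phi_\infty''(0)=0$. With $Z(\omega):=(\omega(L)-\omega(-L))/(2\sqrt L)$, it follows that
\[
\alpha_j:=\E[F_L(B)Z(B)^j]=\mathcal O(L^{-q})\qquad\text{for }j\le2\text{ and all }q .
\]
The variable $Z(B)$ is standard normal. Fix bounded continuous functions $b_0,b_1,b_2$ with $\E[b_i(Z(B))Z(B)^j]=\mathbf 1_{\{i=j\}}$. Then $F_L-\sum_i\alpha_ib_i(Z)$ is admissible on $[-L,L]$, is bounded by $CL$, and is uniformly within $\mathcal O(L^{-q})$ of $F_L$.

Let $\kappa<1/3$ and let $t$ be large. Choose $L=t^\kappa$, $\eps=Lt^{-2/3}$ and $K=\eps^{-\kappa}$. After rescaling time $t$ to $1$, the profile $\h_t$ on $[-L,L]$ becomes the function $h$ of Proposition~\ref{prop:local} on $[-\eps,\eps]$, unless $\varrho_t(0)>K$. That event has probability $\mathcal O(t^{-q})$ for all $q$. We apply the proposition conditionally on $\xi$. Since $\E[\eta_{t+1}(0)|\F_t]=F_\infty(\h_t)$, \eqref{eq:trunc} gives
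\[
\big\|\E[\eta_{t+1}(0)|\F_0]\big\|_2\le C_\kappa LK^{16}\eps^{3/2}+C_\kappa t^{-1}\le C_\kappa t^{-1+19\kappa}.
\]
As $\kappa$ is arbitrary, the general statement follows by translating in space and restarting at time $i-t$, which Lemma~\ref{lem:reg}(i) permits. \qed

\subsection{Proof of Proposition~\ref{prop:local}}\label{sec:local}

We may assume that $\eps$ is small, so that $K$ is large. Constants may depend on $\kappa$. A quantity is \emph{negligible} if it is $\mathcal O(\eps^q)$ for every $q$, uniformly in $\xi$ and $F$.

\paragraph{Step 1: three Brownian lines.}
Given $z_1\ge z_2\ge z_3$ and functions $f_1,f_2,f_3$ on an interval with left endpoint $a$, the \emph{three-line system} started from $z$ is
\[
Z_j(x):=\max_{j\le k\le3}\big(z_k+f[(a,k)\to(x,j)]\big),\qquad j=1,2,3 .
\]
It can be restarted from $Z(x)$ at any time $x$. Put $T_rz:=(z_j\vee(z_1-r))_{j\le3}$. If each $f_j$ has oscillation less than $r/4$, then replacing $z$ by $T_rz$ does not change $Z_1$.

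For $\eps\le\delta\le1$, let $\Gamma_\delta(z,w):=\E F(Z_1)$, where the $f_j$ are independent Brownian bridges of variance $2$ on $[-\delta,\delta]$ with total increments $w_j$. We claim that, for all $z$,
\begin{equation}\label{eq:three}
|\Gamma_\delta(z,w)|\le CK^9(\eps/\delta)^{3/2}\qquad\text{if }\max_j|w_j|\le10K\sqrt\delta .
\end{equation}

Rescale so that the bridges have variance $1$ and live on $[-R,R]$, with $R=K^4$. Then $F$ depends on the window $[-\tau,\tau]$, where $\tau=R\eps/\delta$. We may assume $\tau\le1/2$, since otherwise \eqref{eq:three} is trivial.

Condition on the bridges up to time $-1$. Outside a negligible event, their remaining increments satisfy $|w_j'|\le10K\sqrt R$. At a negligible cost we may apply $T_K$ to the state at time $-1$. After subtracting a constant, this state, again called $z$, satisfies $|z|\le2K$. The increments $\beta(x)=f(x)-f(-1)$, $|x|\le1$, have the following density with respect to Wiener measure:
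\[
c\exp\Big(\nu^0\cdot\beta(1)-\frac{|\beta(1)|^2}{2(R-1)}\Big)=c\,\E_\zeta\exp\big((\nu^0+\mathrm i\zeta)\cdot\beta(1)\big).
\]
Here $c\le2$, the vector $\nu^0=w'/(R-1)$ satisfies $|\nu^0|\le C/K$, and $\zeta\sim\mathcal N(0,(R-1)^{-1}\mathrm{Id})$. For $\nu\in\mathbb C^3$ let
\[
\Psi(z):=\E\big[F(Z_1)e^{\nu\cdot\beta(1)}\big],
\]
where $Z$ starts from $z$ at time $-1$ and is driven by a standard Brownian motion $\beta$ with $\beta(-1)=0$. Since $\tau^{3/2}=K^6(\eps/\delta)^{3/2}$, it suffices to show that
\begin{equation}\label{eq:psi}
|\Psi(z)|\le CK^3(1+|\nu|)^6\tau^{3/2}\qquad\text{for }|\operatorname{Re}\nu|\le C/K,\ |z|\le2K .
\end{equation}

We use the Robinson--Schensted correspondence for Brownian motion \cite{OY,OC,BBO}. Take independent standard Brownian motions $\hat\beta_1,\hat\beta_2,\hat\beta_3$ started from $0$ at time $-2$. Let $\lambda(t)\in\R^3$ be their melon, $x(t)\in\R^2$ the melon of $(\hat\beta_2,\hat\beta_3)$, and $y(t)=\hat\beta_3(t)$. Then $(\lambda_1,x_1,y)$ is the three-line system driven by $\hat\beta$, and
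\[
\hat\beta=(\lambda_1+\lambda_2+\lambda_3-x_1-x_2,\ x_1+x_2-y,\ y).
\]
The process $\lambda$ is the Doob transform, by $V(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$, of Brownian motion killed on leaving $W=\{\lambda_1>\lambda_2>\lambda_3\}$. Given $(\lambda(s))_{s\le t}$, the pair $(x(t),y(t))$ is uniform on the set of configurations interlacing with $\lambda(t)$, which has volume $V(\lambda(t))/2$. Define
\[
U(\lambda):=\int_{\lambda_2}^{\lambda_1}\!dx_1\int_{\lambda_3}^{\lambda_2}\!dx_2\int_{x_2}^{x_1}\!dy\;e^{\nu_1(\lambda_1+\lambda_2+\lambda_3-x_1-x_2)+\nu_2(x_1+x_2-y)+\nu_3y}\,\Psi(\lambda_1,x_1,y).
\]
With $\Psi$ replaced by $1$, this integral equals
\begin{equation}\label{eq:hciz}
s_\nu(\lambda):=\frac{\det(e^{\nu_i\lambda_j})}{V(\nu)}=\frac{V(\lambda)}2\int_{\mathrm U(3)}e^{\operatorname{tr}(\operatorname{diag}(\nu)\,O\operatorname{diag}(\lambda)\,O^*)}\,dO ,
\end{equation}
where the second expression is the Harish-Chandra formula.

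We compute $\E[F(\lambda_1)e^{\nu\cdot\hat\beta(1)}\,|\,\lambda(-1)]$ in two ways. Conditioning on the whole past at time $-1$ gives $2U/V$, evaluated at $\lambda(-1)$. Conditioning on $(\lambda(s))_{s\le1}$ replaces the exponential by $2s_\nu/V$, evaluated at $\lambda(1)$. Consequently, for a standard Brownian motion $X$ in $\R^3$ with $X(-1)=\lambda$,
\begin{equation}\label{eq:U}
U(\lambda)=\E\big[F(X_1)\,s_\nu(X(1));\ X\text{ stays in }W\text{ on }[-1,1]\big].
\end{equation}
This holds for almost all $\lambda\in W$, and for all of them by continuity.

The integral transform can be inverted, as in the work of Dieker and Warren \cite{DW}. Apply $\nu_1-\partial_3$, then $\nu_1-\partial_2$, then $\nu_2-\partial_3$ to the definition of $U$. These operators successively set $x_2=\lambda_3$, $x_1=\lambda_2$ and $y=\lambda_3$. Thus
\[
e^{\nu\cdot z}\Psi(z)=\mathcal DU(z),\qquad\mathcal D:=(\nu_2-\partial_3)(\nu_1-\partial_2)(\nu_1-\partial_3).
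\]

In \eqref{eq:U} we use the Markov property at times $\pm\tau$. The killed motion has the Karlin--McGregor density $q_t(z,\lambda)=\det(p_t(z_i-\lambda_j))$, where $p_t$ is the Gaussian kernel. By antisymmetry, $s_\nu$ is an eigenfunction of its semigroup with eigenvalue $e^{t\nu\cdot\nu/2}$. Put $\psi(\lambda):=\mathcal D_zq_{1-\tau}(z,\lambda)$, and let $b$ be a standard Brownian motion in $\R^3$ on $[-\tau,\tau]$ with $b(-\tau)=0$. We arrive at
\begin{equation}\label{eq:rep}
\Psi(z)=e^{-\nu\cdot z+(1-\tau)\nu\cdot\nu/2}\,\E\Big[F(b_1)\int_W\psi(\lambda)\,s_\nu(\lambda+b(\tau))\,\mathbf 1_{\{\lambda+b\text{ stays in }W\}}\,d\lambda\Big],
\end{equation}
which extends to $z\in\partial W$ by continuity.

In the range of \eqref{eq:psi}, the prefactor is bounded. Both $\psi$ and $s_\nu$ are smooth and antisymmetric on $\R^3$. Since $1-\tau\in[1/2,1]$, and by \eqref{eq:hciz},
\begin{align*}
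|\psi(\lambda)|+|\nabla\psi(\lambda)|&\le C(1+|\nu|)^3\sum_{\sigma\in S_3}e^{-|\lambda-\sigma z|^2/4},\\
|\partial^\alpha s_\nu(\lambda)|&\le C(1+|\nu|)^3(1+|\lambda|)^3e^{C|\lambda|/K},\qquad|\alpha|\le3 .
\end{align*}
If $\lambda+b$ leaves $W$, then $\lambda$ lies within $2\|b\|_\infty$ of a wall of $W$. Both $\psi$ and $s_\nu$ vanish on that wall, so each contributes a factor $\|b\|_\infty$. The width of the region contributes a third such factor. Dropping the indicator in \eqref{eq:rep} therefore costs at most
\[
CK^3(1+|\nu|)^6\,\E\big[\|b\|_\infty^3e^{C\|b\|_\infty}\big]\le CK^3(1+|\nu|)^6\tau^{3/2}.
\]
Without the indicator, the integral is a smooth function of $b(\tau)$. Its third derivatives are bounded by $CK^3(1+|\nu|)^6e^{C|b(\tau)|}$. Its Taylor polynomial of degree two is orthogonal to $F(b_1)$, by \eqref{eq:adm} and the independence of $b_1,b_2,b_3$. The Taylor remainder obeys the bound just displayed. This proves \eqref{eq:psi} and \eqref{eq:three}.

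\paragraph{Step 2: two estimates for the Airy lines.}
We show that, up to negligible terms, for all $r>0$ and $x\in\R$,
\begin{align}
\P\big(\cP_j(x)-\cP_{j+1}(x)\le r\text{ for some }j\le3\big)&\le CK^3r^3,\label{eq:gap}\\
\P\Big(\min_{|v|\le K+1}(\cP_j-\cP_{j+1})(v)\le r\text{ for all }j\le3\Big)&\le CK^3r^3.\label{eq:gaps}
\end{align}
Outside a negligible event, $\mathcal A_1(x),\dots,\mathcal A_4(x)$ lie in $[-K,K]$. The two-point intensity of the Airy point process at $(s,s')$ is the Gram determinant of $\mathrm{Ai}(s+\cdot)$ and $\mathrm{Ai}(s'+\cdot)$ in $L^2(\R_+)$. On $[-K,K]^2$ it is at most
\[
|s-s'|^2\int_{-K}^\infty\mathrm{Ai}^2\int_{-K}^\infty(\mathrm{Ai}')^2\le CK^2|s-s'|^2 .
\]
Integration over $|s-s'|\le r$ gives \eqref{eq:gap}.

For \eqref{eq:gaps}, let $\varphi$ equal $1$ on $[-K-1,K+1]$, vanish outside $[-K-2,K+2]$, and be linear in between. Let $E$ be the event in \eqref{eq:gaps}, intersected with $\{|\int\varphi'\,d\cP_j|\le10K,\ j\le3\}$. By (F2), the intersection removes only a negligible event.

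For $a\in[0,1/K]^3$, let $E^a$ be the image of $E$ under the map that adds $(a_j+\dots+a_3)\varphi$ to line $j$ for each $j\le3$. This map preserves the ordering of the lines, and it raises the $j$th gap on $[-K-1,K+1]$ by $a_j$. Under independent bridges on $[-K-2,K+2]$, its Cameron--Martin density is bounded below on $E$ by an absolute constant $c>0$. The Gibbs property thus gives $\P(E^a)\ge c\,\P(E)$. The events $E^a$ with $a\in(2r\mathbb Z)^3\cap[0,1/K]^3$ are disjoint, and there are at least $(2rK)^{-3}$ of them. This proves \eqref{eq:gaps}.

\paragraph{Step 3: the fourth line rarely matters.}
Take $f$ as in (F4), and let $\cM$ be its melon opened at $o=-K-a_N$. We let $N\to\infty$ with $\eps$ fixed, and all bounds on probabilities and expectations below refer to the limit superior in $N$. For $|x|\le1$ put
\[
H_j(x):=\max_{|y|\le K}\big(\xi(y)+\cM[(y-a_N,N)\to(x,j)]\big).
\]
By (F4), $H_1-N^{2/3}\to h$ in law. We have $H_1\ge H_2\ge\dots$ and
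\[
H_j(x)=\max_{k\ge j}\big(H_k(a)+\cM[(a,k)\to(x,j)]\big),\qquad -1\le a\le x\le1 .
\]
We claim that, for each fixed $x\in[-1,1]$ and up to a negligible term,
\begin{equation}\label{eq:corner}
\P\big(H_1(x)-H_4(x)\le r\big)\le CK^3r^3 .
\end{equation}

As in \cite{DOV}, we use a second melon running in the opposite direction. Let $\cM'$ be the melon, opened at $0$, of the rotated lines $f_j'(v):=-f_{N+1-j}(x-v)$. These have the same increments in law as $f$. Write $g_j:=\cM_j'-\cM_{j+1}'\ge0$. Fix $|y|\le K$ and put $v=x-y+a_N$ and $v_0=x-o\ge v$. Let $\Lambda$ be the last passage value in $f$ of four paths ending at $(x,1)$, three of which start at $(o,N)$ and one at $(y-a_N,N)$.

We first compute $\Lambda$ in $\cM$, using (F4). Letting the first three paths follow lines $1,2,3$ gives
\[
\Lambda\ge\sum_{j\le3}\cM_j(x)+\cM[(y-a_N,N)\to(x,4)].
\]
After rotation, $\Lambda$ is also the value in $\cM'$ of four paths from $(0,N)$. The top one ends at $(v,1)$ and the others end at $(v_0,1)$. A path from $(0,N)$ to $(v',1)$ with jump times $t_j$ has length $\cM_1'(v')-\sum_jg_j(t_j)$. So the top path has length at most $\cM_1'(v)$. For $i=2,3,4$, disjointness forces the $i$th path to have $t_{i-1}\in[v,v_0]$ and $t_j=v_0$ for $j\le i-2$. Its length is thus at most $\cM_{i-1}'(v_0)-\min_{[v,v_0]}g_{i-1}$. Therefore
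\[
\Lambda\le\cM_1'(v)+\sum_{j\le3}\cM_j'(v_0)-\sum_{j\le3}\min_{[v,v_0]}g_j .
\]
By rotation and (F4), $\sum_{j\le3}\cM_j'(v_0)=\sum_{j\le3}\cM_j(x)$ and $\cM_1'(v)=\cM[(y-a_N,N)\to(x,1)]$. We compare the two bounds on $\Lambda$, add $\xi(y)$ and maximise over $y$. This gives
\[
H_1(x)-H_4(x)\ge\sum_{j\le3}\ \min_{|v-a_N|\le K+1}g_j(v).
\]
The right-hand side does not involve $\xi$, and \eqref{eq:corner} follows from \eqref{eq:gaps} and (F4).

\paragraph{Step 4: summation over scales.}
For $\delta\in\{\eps,2\eps,4\eps,\dots\}\cap(0,1]$, define
\[
z^\delta:=(H_j(-\delta))_{j\le3},\qquad w^\delta:=(\cM_j(\delta)-\cM_j(-\delta))_{j\le3},\qquad G_\delta:=\E\,\Gamma_\delta(z^\delta,w^\delta).
\]
We compare $G_\delta$ with $G_{2\delta}$ when $2\delta\le1$. Condition on the melon outside $\{1,2,3\}\times(-2\delta,2\delta)$. This determines $z^{2\delta}$ and $w^{2\delta}$. Let $\tilde\cM_1,\tilde\cM_2,\tilde\cM_3$ be independent bridges on $[-2\delta,2\delta]$ with the same endpoints as the top three lines. By the Gibbs property, we can couple them with these lines so that they agree whenever the bridges are ordered and stay above $\cM_4$.

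Run the three-line system from $z^{2\delta}$, driven by $\tilde\cM$. Let $\tilde z$ be its state at time $-\delta$, and let $\tilde w$ be the increments of $\tilde\cM$ over $[-\delta,\delta]$. The Markov property of Brownian bridges gives
\[
G_{2\delta}=\E\,\Gamma_\delta(\tilde z,\tilde w).
\]

Put $\omega=10K\sqrt\delta$. By (F2), (F4) and Kolmogorov's criterion, outside a negligible event the lines $\cM_1,\dots,\cM_4$ and $\tilde\cM_1,\tilde\cM_2,\tilde\cM_3$ all have oscillation at most $\omega$ on $[-2\delta,2\delta]$. We work on the complement of this negligible event. There, \eqref{eq:three} applies to both $\Gamma_\delta(z^\delta,w^\delta)$ and $\Gamma_\delta(\tilde z,\tilde w)$. Define
\[
E_\delta:=\Big\{\min_{j\le3}(\cM_j-\cM_{j+1})(-2\delta)\le2\omega\Big\}\cup\big\{H_1(-\delta)-H_4(-\delta)\le10\omega\big\}.
\]
By \eqref{eq:gap} and \eqref{eq:corner}, $\P(E_\delta)\le CK^6\delta^{3/2}$.

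Outside $E_\delta$ the bridges agree with the melon, so $\tilde w=w^\delta$ and $\tilde z_j\le z_j^\delta$. Suppose that $\tilde z_j<z_j^\delta$. Then an optimal path for $H_j(-\delta)$ jumps from line $4$ to line $3$ at some time $s\in[-2\delta,-\delta]$. This implies
\[
z_j^\delta\le H_4(s)+3\omega\le H_4(-\delta)+4\omega<z_1^\delta-6\omega .
\]
Hence $\tilde z_1=z_1^\delta$ and $T_{5\omega}\tilde z=T_{5\omega}z^\delta$. Bridges on $[-\delta,\delta]$ with increments bounded by $\omega$ have oscillation less than $5\omega/4$, outside a negligible event. So the two values of $\Gamma_\delta$ differ negligibly outside $E_\delta$. Using \eqref{eq:three} on $E_\delta$, we conclude that
\begin{equation}\label{eq:step}
|G_\delta-G_{2\delta}|\le CK^6\delta^{3/2}\cdot K^9(\eps/\delta)^{3/2}=CK^{15}\eps^{3/2}.
\end{equation}

At the smallest scale we use the same coupling on $[-\eps,\eps]$, with $\omega=10K\sqrt\eps$. Then $G_\eps=\E F(\tilde Z_1)$, where $\tilde Z$ starts from $z^\eps$ and is driven by the bridges. Suppose that the bridges agree with the melon, but $H_1(x)\ne\tilde Z_1(x)$ for some $x\in[-\eps,\eps]$. As above, $H_1(x)\le H_4(\eps)+4\omega$. A path to $(\eps,1)$ either is on one of the top three lines at time $x$ or leaves line $4$ afterwards. Therefore
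\[
H_1(\eps)\le\max\big(H_1(x)+3\omega,\ H_4(\eps)+4\omega\big)\le H_4(\eps)+7\omega .
\]
By \eqref{eq:gap} and \eqref{eq:corner}, we obtain $|\E F(H_1)-G_\eps|\le CK^6\eps^{3/2}$.

At the largest scale, $\delta\in(1/2,1]$, \eqref{eq:three} gives $|G_\delta|\le CK^9\eps^{3/2}$. There are at most $CK$ scales. Summing \eqref{eq:step} over them and using $\E F(H_1)\to\E F(h)$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:pos}}

Let $\xi=B$ and $x=0$, and suppose that $v_p=0$. Let $R_u(\omega)$ be the expectation of $\eta_1+\dots+\eta_u$ under the initial condition $\omega$. Then
\[
D_1^u=g(Y_1)+R_{u-1}(\h_1)-R_u(B)
\]
tends to zero in $L^2$, and almost surely along a subsequence. For $a>0$, the law of $B^a(y):=B(y)-(a-|y|)_+$ is equivalent to that of $B$. So the same almost sure convergence holds with $B^a$ in place of $B$.

Let $\mathcal R$ be the set of all maximisers in \eqref{eq:fp} at time $1$, for all sites, and let $E_a:=\{\mathcal R\cap[-a,a]=\emptyset\}$. On $E_a$, replacing $B$ by $B^a$ leaves $\h_1$ unchanged and increases $Y_1$ by $a$. Subtracting the two limits, we find that $|Y_1+a|^p-|Y_1|^p$ agrees on $E_a$ with a function of $B$ alone. This difference is positive if $Y_1>0$ and negative if $Y_1<-a$. Hence
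\begin{equation}\label{eq:sign}
\min\big\{\P(E_a,\,Y_1>0\,|\,B),\ \P(E_a,\,Y_1<-a\,|\,B)\big\}=0\qquad\text{a.s.}
\end{equation}

The set $\mathcal R$ is closed, by continuity and the growth bound in (F1). Suppose that $0$ is a maximiser for some site $x'$. By the monotonicity in (F1), the restriction of $B+\cS(\cdot,k)$ to $[0,\infty)$ is then maximal at $0$ for every integer $k\le x'$. For each $k$ this has probability zero, because the increments of that process are locally absolutely continuous with respect to a Brownian motion by (F2). Thus $0\notin\mathcal R$ almost surely, and $\P(E_a)\to1$ as $a\downarrow0$.

Since $\P(Y_1>0|B)\ge\P(\cS(0,0)>0)>0$, letting $a\downarrow0$ in \eqref{eq:sign} shows that $Y_1\ge0$ almost surely. As $Y_1$ is positive with positive probability, this contradicts $\E Y_1=0$. Hence $v_p>0$.

We turn to $c_2$. Let $\pi$ be the almost surely unique maximiser of $B+\cS(\cdot,0)$. Its law is symmetric. Gaussian integration by parts, as in \cite{Pi2}, gives $\E[Y^0B(w)]=2\int_0^w\P(\pi>y)\,dy$ for $w>0$. With \eqref{eq:shear} we obtain, as $w\downarrow0$,
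\[
c_2w^2+o(w^2)=\E(Y^{2w})^2-\E(Y^0)^2=2\int_0^w\P(|\pi|\le y)\,dy+w^4 .
\]
It remains to show that $\P(|\pi|\le y)\ge cy$ for $y\le1$ and some $c>0$.

Let $\pi_w$ be the maximiser for $Y^{2w}$. Completing the square shows that $\pi_w-w$ has the law of $\pi$. Let $\chi$ be the identity truncated at $\pm R'$. Choosing first $R$ and then $R'$ large, we find an event $G$ with $\P(G)\ge1/2$ on which the following holds: $|\pi|\le R$, $|B(\pm R')|\le R'$, and for all $|w|\le R+1$ the point $\pi$ also maximises $B+2w(\mathrm{id}-\chi)+\cS(\cdot,0)$. On $G$, therefore, $\pi$ equals $\pi_w$ computed from $B-2w\chi$. The Cameron--Martin density of this shift is bounded on $G$, uniformly in $|w|\le R+1$. Consequently,
\[
\P(G,\,|\pi-w|\le y)\le C\,\P(|\pi_w-w|\le y)=C\,\P(|\pi|\le y).
\]
Integrating over $|w|\le R+1$ gives $2y\,\P(G)\le2(R+1)C\,\P(|\pi|\le y)$, as required. \qed

\end{document}
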